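# Optimal Weights of the Additive Schwarz Iteration for M-Matrix Linear Complementarity Problems: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how to choose the weights of the one-level additive Schwarz iteration, with exact local solves, for a linear complementarity problem with a possibly nonsymmetric M-matrix. The weights are nonnegative and sum to at most one, either in total or at each index. The aim is to maximize the gap, that is, one minus the worst-case asymptotic convergence factor. We first prove a converse of the weighted max-norm estimate. For an irreducible matrix, the gap is at most twice an average of the rowwise contraction margins, taken with respect to a distribution that depends on neither the subdomains nor their weights. It follows, for every M-matrix, that the gap is within a factor of two of a concave function of the weights. The constant two is sharp in both statements. We then show that the largest gap can be attained up to any fixed factor greater than two in polynomial time, and that every fixed factor smaller than two is NP-hard.

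*Keywords:* additive Schwarz iteration, linear complementarity problem, M-matrix, optimal weights, weighted max-norm, Friedland–Karlin inequality

## 1. Introduction

Given $A\in R^{n\times n}$ and $\phi,F\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

Throughout, $A$ is an M-matrix: its off-diagonal entries are nonpositive, and $A^{-1}$ exists and is nonnegative. Then (1.1) has exactly one solution $\bar x$. The additive Schwarz iteration solves local problems on $m$ possibly overlapping subdomains and adds the corrections with weights $\theta_1,\dots,\theta_m$.

For linear equations, Frommer and Szyld [8] analyzed this iteration in weighted max-norms. The effects of overlap and of inexact solves were studied further in [3]. Zeng, Li and Fukushima [17] treated (1.1) with unequal weights. For positive weights with $\sum_i\theta_i\le1$, they proved that the errors satisfy $|\epsilon^{k+1}|\le T_\theta|\epsilon^k|$, where $T_\theta\ge0$ is the iteration matrix of the linear problem. Their rate comes from the estimate

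$$\lambda(\theta):=1-\rho(T_\theta)\ \ge\ 1-\|T_\theta\|_w=\min_j g_j,\qquad g_j=1-\frac{(T_\theta w)_j}{w_j}, \tag{1.2}$$

where $\|\cdot\|_w$ is the max-norm weighted by a vector $w>0$ with $Aw\ge0$. This leaves a natural question: which weights make the gap $\lambda(\theta)$ largest, and can they be found?

For symmetric $A$ the answer is known. The gap is a minimum of Rayleigh quotients, each linear in $\theta$. It is therefore concave and can be maximized by semidefinite programming; see Gower and Richtárik [11], where the weights appear as sampling probabilities. The closest nonsymmetric results that we know optimize a bound in place of the rate. Frommer and Szyld [9] do this for point relaxations with an H-matrix. Lorenz, Rose and Schöpfer [14] do it for a Kaczmarz method, and point out the lack of convexity in the nonsymmetric problem.

To compare with the best weights, one needs an upper bound on the gap that is useful for all $\theta$ at once. The Collatz–Wielandt bound $\lambda\le\max_jg_j$ and the min–max formula of Donsker and Varadhan [5] do not give bounds linear in $\theta$. The Friedland–Karlin inequality [7] does, but it concerns diagonal scalings, that is, subdomains of one point.

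We prove such a bound for arbitrary subdomains and use it to answer the question. The results are as follows.

1. Let $A$ be irreducible, $w>0$ and $Aw\ge0$. There is an explicit probability vector $\pi$, determined by $A$ and $w$ alone, such that
$$\lambda(\theta)\le2\sum_j\pi_jg_j,\qquad \lambda(\theta)\le \mathrm e\prod_jg_j^{\pi_j}$$
for all subdomains and all admissible weights, as defined in (2.3) below. The constants $2$ and $\mathrm e$ are sharp. The same bounds hold for multiplicative and hybrid Schwarz iteration matrices.
2. For every M-matrix there is a concave function $\Lambda$ with $\Lambda\le\lambda\le2\Lambda$ on the admissible weights. The constant is again sharp.
3. For rational data and fixed $C>2$, admissible weights with gap at least $1/C$ times the largest one can be computed in polynomial time. For fixed $C<2$ this task is NP-hard.

The proof of the first result uses the interpretation of local solves by exit times, which goes back to Lions [13]. We lift the iteration to the paths of a stationary Markov chain and apply the maximal ergodic theorem there.

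Section 2 describes the scheme, and Section 3 collects its basic properties. Section 4 proves the first two results. Sections 5 and 6 prove the two halves of the third.

## 2. Additive Schwarz Iteration Scheme

Let $S_1,\dots,S_m$ be nonempty sets whose union is $\{1,\dots,n\}$. Step $k$ of the scheme of [17] can be written as follows.

**Substep 1 (local problems):** For each $i$, find the vector $z^{k,i}$ that agrees with $x^k$ outside $S_i$ and satisfies

$$\min\{(z^{k,i}-\phi)_j,\ (Az^{k,i}-F)_j\}=0,\qquad j\in S_i. \tag{2.1}$$

**Substep 2 (correction):** Set

$$x^{k+1}=x^k+\sum_{i=1}^m\theta_i(z^{k,i}-x^k). \tag{2.2}$$

The local problems are uniquely solvable, because principal submatrices of $A$ are M-matrices.

For an index set $S$, let $R_S$ be the restriction to $S$, and put

$$E_S=R_S^TR_S,\qquad G_S=R_S^TA_{SS}^{-1}R_S,\qquad Q_S=I-G_SA,$$

with $E_\emptyset=G_\emptyset=0$. Thus $y=Q_Sx$ is the unique vector with $y=x$ outside $S$ and $Ay=0$ on $S$. We abbreviate the subscript $S_i$ to $i$ and set

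$$E_\theta=\sum_i\theta_iE_i,\qquad B_\theta=\sum_i\theta_iG_i,\qquad T_\theta=I-B_\theta A.$$

We consider two sets of admissible weights:

$$\Delta=\Big\{\theta\ge0:\sum_i\theta_i\le1\Big\}\ \subset\ \Omega=\{\theta\ge0:E_\theta\le I\}\ \subset\ [0,1]^m. \tag{2.3}$$

**Remark 1** *The set $\Delta$ is the closure of the set of weights used in [17]. The set $\Omega$ also contains the equal weights $1/q$ of [8], where $q$ is the largest number of subdomains sharing an index.*

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. Let

$$\mathcal K=\{w\ne0:Aw\ge0\}.$$

The elements of $\mathcal K$ are nonnegative. If $A$ is irreducible, then $A^{-1}>0$ and they are positive. Matrices of order one count as irreducible. We use standard facts on nonnegative matrices and M-matrices [4] without comment.

**Definition 1** *A nonnegative matrix $T$ is a Schwarz matrix of $A$ if*

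$$I-T=\sum_l b_l(I-W_l), \tag{2.4}$$

*where the sum is finite, $b_l\ge0$, and each $W_l$ is a finite product of matrices $Q_S$. Its gap is $\lambda(T)=1-\rho(T)$. Its margins at a vector $w>0$ are $g_j=1-(Tw)_j/w_j$.*

Schwarz matrices form a convex set. By Lemma 3.1 below, it contains $T_\theta$ for $\theta\in\Omega$, as well as the multiplicative Schwarz matrices for all orderings. We write $\lambda(\theta)=\lambda(T_\theta)$.

**Definition 2** *Let $A$ be irreducible, $w\in\mathcal K$, and $V=\operatorname{diag}((Aw)_j/w_j)$. The conjugate of $w$ is the vector $v>0$ with $v^TA=v^TV$. We put*

$$\pi_j(w)=\frac{v_j(Aw)_j}{v^TAw},\qquad c_i(w)=\frac{v^TAG_iAw}{v^TAw}. \tag{2.5}$$

The matrix $A-V$ is irreducible, has nonpositive off-diagonal entries, and annihilates $w>0$. Hence $v$ exists and is unique up to scaling. The vector $\pi(w)$ is a probability vector, and $c(w)\ge0$. Since $v^TA=v^TV$, the margins of $T_\theta$ satisfy

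$$\sum_j\pi_j(w)g_j=c(w)^T\theta. \tag{2.6}$$

## 3. Preliminaries

The first two lemmas are routine and rest on the arguments of [3, 8, 17].

**Lemma 3.1** *(a) The matrices $Q_S$ and $AQ_SA^{-1}$ are nonnegative. So are $T_\theta$ and $AT_\theta A^{-1}$ for $\theta\in\Omega$.*

*(b) A Schwarz matrix $T$ satisfies $0\le Tw\le w$ for $w\in\mathcal K$, and $0\le\lambda(T)\le1$. It has an eigenvector in $\mathcal K$ for the eigenvalue $\rho(T)$.*

*(c) Let $K$ run through the index sets of the irreducible diagonal blocks in the Frobenius normal form of $A$. Then $T_{KK}$ is the Schwarz matrix of $A_{KK}$ obtained by replacing every $S$ by $S\cap K$ in (2.4), and $\lambda(T)=\min_K\lambda(T_{KK})$.*

**Proof** (a) The rows of $Q_S$ outside $S$ are rows of the identity. Its rows in $S$ are $[\,0,\ -A_{SS}^{-1}A_{SS^c}]\ge0$. Also

$$T_\theta=I-E_\theta+\sum_i\theta_iE_iQ_i\ge0. \tag{3.1}$$

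Applying these facts to $A^T$ and transposing gives $I-AG_S\ge0$ and $I-AB_\theta\ge0$.

(b) By (a), each $Q_S$ preserves the cone $\{w:Aw\ge0\}$, and $Q_Sw\le w$ on that cone. Hence $W_lw\le w$ and $Tw\le w$. Taking $w=A^{-1}\mathbf 1>0$ gives $\rho(T)\le1$. With $b=\max\{1,\sum_lb_l\}$, the matrix

$$T'=(1-b^{-1})I+b^{-1}T \tag{3.2}$$

is a convex combination of $I=Q_\emptyset$ and the $W_l$. Thus $AT'A^{-1}\ge0$, and $T'$ has an eigenvector in $\mathcal K$ for $\rho(T')=1-b^{-1}+b^{-1}\rho(T)$. This is the required eigenvector of $T$.

(c) All the matrices $G_S$ and $Q_S$ inherit the block triangular form of $A$. Sums, products and inverses act separately on the diagonal blocks. $\square$

The next lemma shows that $\rho(T_\theta)$ is the exact worst-case convergence factor of the nonlinear scheme. Write $\epsilon^k=x^k-\bar x$.

**Lemma 3.2** *Let $\theta\in\Omega$ be positive, and let $J=\{j:(A\bar x-F)_j>0\}$. Let $\bar A$ be the M-matrix obtained from $A$ by deleting the off-diagonal entries in the rows $J$, and let $\bar T_\theta$ be formed from $\bar A$. Then*

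$$\max_{x^0}\ \limsup_{k\to\infty}\|\epsilon^k\|^{1/k}=\rho(\bar T_\theta)\le\rho(T_\theta)<1.$$

*In particular, the maximum over $\phi$, $F$ and $x^0$ is $\rho(T_\theta)$.*

**Proof** Put $d^i=z^{k,i}-\bar x$ and let $j\in S_i$. Complementarity gives $(Ad^i)_j\le0$ if $d^i_j>0$, and $(Ad^i)_j\ge0$ if $d^i_j<0$. By the sign pattern of $A$, we get $(A|d^i|)_j\le0$ in both cases, and also when $d^i_j=0$. Therefore $|d^i|\le Q_i|\epsilon^k|$. Since

$$\epsilon^{k+1}=(I-E_\theta)\epsilon^k+\sum_i\theta_iE_id^i,$$

formula (3.1) gives $|\epsilon^{k+1}|\le T_\theta|\epsilon^k|$, as in [17]. For $w=A^{-1}\mathbf 1$ we have $T_\theta w=w-B_\theta\mathbf 1<w$. So $\rho(T_\theta)<1$, and the convergence factor is at most $\rho(T_\theta)$.

For large $k$, we have $(Az^{k,i}-F)_j>0$ on $J$, so $d^i=0$ on $J\cap S_i$. The same argument then gives $|\epsilon^{k+1}|\le\bar T_\theta|\epsilon^k|$.

Conversely, let $\bar Q_i$ be formed from $\bar A$. If $\epsilon^k\ge0$ is small, then $\bar x+\bar Q_i\epsilon^k$ solves (2.1), and so $\epsilon^{k+1}=\bar T_\theta\epsilon^k$. A small nonnegative Perron vector $\epsilon^0$ of $\bar T_\theta$ therefore attains the factor $\rho(\bar T_\theta)$. Finally, $J=\emptyset$ when $F=A\phi+\mathbf 1$. $\square$

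All results below can thus be applied to the rate of one particular LCP by replacing $A$ with $\bar A$.

We also need the maximal ergodic theorem; see [10].

**Lemma 3.3** *Let $\sigma$ be a measure-preserving map of a probability space, and let $\varphi$ be integrable. Let $D$ be the event that $\sum_{r=0}^{t-1}\varphi\circ\sigma^r>0$ for some $t\ge1$. Then $\mathbb E[\varphi\,1_D]\ge0$.*

## 4. A Converse of the Weighted Max-Norm Estimate

Let $A$ be irreducible, and fix $w\in\mathcal K$, with $V$ and $v$ as in Definition 2. For $0<h<1/\max_ja_{jj}$, put

$$P=I-hA\ge0,\qquad p_j=\frac{(Pw)_j}{w_j}=1-hV_{jj}\in(0,1],\qquad \hat P_{jl}=\frac{P_{jl}w_l}{p_jw_j}.$$

The matrix $\hat P$ is stochastic. Since $(v^TP)_l=v_lp_l$, the positive probability vector $\nu$ with $\nu_j$ proportional to $v_jw_jp_j$ is stationary for $\hat P$.

Let $\omega=(X_0,X_1,\dots)$ be the Markov chain with transition matrix $\hat P$ and initial law $\nu$. The shift $\sigma\omega=(X_1,X_2,\dots)$ preserves its law $\mathbb P$. We write $\mathbb E_j$ for expectation given $X_0=j$. Put

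$$\gamma(\omega)=-\log p_{X_0}\ge0,\qquad \Gamma_t=\sum_{r=0}^{t-1}\gamma\circ\sigma^r.$$

Then $\mathbb E\gamma>0$, because $Aw\ne0$.

For a nonnegative measurable function $f$ of the path, define

$$Uf=\mathrm e^{-\gamma}\,f\circ\sigma,\qquad (\Pi f)_j=w_j\,\mathbb E_jf.$$

Thus $U^tf=\mathrm e^{-\Gamma_t}f\circ\sigma^t$ and $\Pi1=w$. By convention, $U^\infty f=0$. For a path-dependent time $\tau$, the symbol $U^\tau f$ denotes the function $\omega\mapsto(U^{\tau(\omega)}f)(\omega)$. Finally, let

$$\tau_S=\inf\{t\ge0:X_t\notin S\},\qquad \tilde Q_Sf=U^{\tau_S}f.$$

**Lemma 4.1** *Let $f\ge0$ be bounded and measurable.*

*(a) $\Pi\tilde Q_Sf=Q_S\Pi f$.*

*(b) If $Uf\le f$, then $U\tilde Q_Sf\le\tilde Q_Sf$.*

**Proof** By definition,

$$\tilde Q_Sf=f\quad\text{if }X_0\notin S,\qquad \tilde Q_Sf=U\tilde Q_Sf\quad\text{if }X_0\in S. \tag{4.1}$$

The Markov property gives $\Pi U=P\Pi$. So $y=\Pi\tilde Q_Sf$ equals $\Pi f$ outside $S$, and $y=Py$ on $S$. The latter means $Ay=0$ on $S$, which proves (a).

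If $Uf\le f$, then $U^tf\le f$ for all $t$, and hence $\tilde Q_Sf\le f$. When $X_0\notin S$, this gives $U\tilde Q_Sf\le Uf\le f=\tilde Q_Sf$. When $X_0\in S$, use (4.1). $\square$

The following theorem compares the distribution of the margins with the uniform distribution on $[0,\lambda(T)]$.

**Theorem 4.1** *Let $A$ be an irreducible M-matrix, $w\in\mathcal K$ and $\pi=\pi(w)$. Let $T$ be any Schwarz matrix of $A$, with margins $g_j$ at $w$. Then, for every continuous nondecreasing concave function $\Psi$ on $[0,1]$,*

$$\sum_j\pi_j\Psi(g_j)\ \ge\ \int_0^1\Psi(s\lambda(T))\,ds. \tag{4.2}$$

*In particular,*

$$\lambda(T)\le2\sum_j\pi_jg_j,\qquad \lambda(T)\le\mathrm e\prod_{j:\,\pi_j>0}g_j^{\pi_j}. \tag{4.3}$$

**Proof** By Lemma 3.1, the gap and the margins lie in $[0,1]$. We may assume $\lambda(T)>0$. Passing from $T$ to the matrix $T'$ of (3.2) divides the gap and the margins by $b$. Inequality (4.2) for $T'$ and the function $\Psi(\min\{bt,1\})$ is then inequality (4.2) for $T$ and $\Psi$. So we may assume

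$$T=\sum_lb_lW_l,\qquad b_l>0,\qquad \sum_lb_l=1.$$

*Step 1: lifting.* Replace every factor $Q_S$ in this expression by $\tilde Q_S$, and call the resulting operator $\tilde T$. The composition of $U^\tau$ and $U^{\tau'}$ is $U^{\tau''}$, where $\tau''=\tau+\tau'\circ\sigma^\tau$ if $\tau<\infty$, and $\tau''=\infty$ otherwise. Hence there are times $\tau_l$, independent of $f$, such that

$$\tilde Tf=\sum_lb_lU^{\tau_l}f.$$

By Lemma 4.1(a), $\Pi\tilde T^k1=T^kw$ for all $k$. With the convention $\Gamma_\infty=\infty$, the random variable

$$Y=1-\tilde T1=\sum_lb_l\big(1-\mathrm e^{-\Gamma_{\tau_l}}\big)\in[0,1] \tag{4.4}$$

therefore satisfies $\mathbb E_jY=g_j$.

*Step 2: a second additive functional.* Fix $0<\mu<\lambda(T)$ and put

$$f=\sum_{k\ge0}(1-\mu)^{-k}\tilde T^k1\ \ge1.$$

Since $\rho(T)<1-\mu$, the vector $\Pi f=\sum_k(1-\mu)^{-k}T^kw$ is finite. So $f$ and $\log f$ are integrable, and almost surely $f\circ\sigma^t<\infty$ for all $t$. The series shows that $\tilde Tf\le(1-\mu)f$. Since $U1\le1$, Lemma 4.1(b), applied term by term, gives $Uf\le f$. Consequently,

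$$\alpha:=\log\frac f{Uf}=\gamma+\log f-\log f\circ\sigma$$

satisfies

$$\alpha\ge0,\qquad \mathbb E\alpha=\mathbb E\gamma, \tag{4.5}$$

where the equality uses stationarity.

Put $L_t=\sum_{r=0}^{t-1}\alpha\circ\sigma^r$ and, by convention, $L_\infty=\infty$. Telescoping gives $U^tf=\mathrm e^{-L_t}f$. Dividing $\tilde Tf\le(1-\mu)f$ by $f$, we obtain

$$\sum_lb_l\big(1-\mathrm e^{-L_{\tau_l}}\big)\ge\mu\qquad\text{almost surely}. \tag{4.6}$$

*Step 3: comparison of the two functionals.* For $0<s<1$, let $D_s$ be the event that $sL_t>\Gamma_t$ for some finite $t\ge1$. Lemma 3.3, applied to $s\alpha-\gamma$, and (4.5) give

$$\mathbb E[\gamma1_{D_s}]\le s\,\mathbb E[\alpha1_{D_s}]\le s\,\mathbb E\gamma. \tag{4.7}$$

Outside $D_s$, concavity of $1-\mathrm e^{-x}$ gives

$$1-\mathrm e^{-\Gamma_t}\ge1-\mathrm e^{-sL_t}\ge s\big(1-\mathrm e^{-L_t}\big),\qquad 0\le t\le\infty.$$

By (4.4) and (4.6), it follows that $Y\ge s\mu$ almost surely outside $D_s$.

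Let $\mathbb P'$ have density $\gamma/\mathbb E\gamma$ with respect to $\mathbb P$. By (4.7),

$$\mathbb P'(Y<s\mu)\le s,\qquad 0<s<1.$$

So under $\mathbb P'$ the variable $Y$ stochastically dominates the uniform law on $[0,\mu]$. The density depends only on $X_0$, so the conditional mean of $Y$ given $X_0=j$ is still $g_j$. Monotonicity of $\Psi$ and Jensen's inequality now give

$$\int_0^1\Psi(s\mu)\,ds\le\mathbb E'\Psi(Y)\le\sum_j\mathbb P'(X_0=j)\,\Psi(g_j).$$

*Step 4: limits.* The probabilities $\mathbb P'(X_0=j)$ are proportional to $-h^{-1}v_jw_jp_j\log p_j$. As $h\to0$, this tends to $v_jw_jV_{jj}=v_j(Aw)_j$. The margins do not depend on $h$. Letting $h\to0$ and then $\mu\to\lambda(T)$ proves (4.2).

For (4.3), take $\Psi(t)=t$, and then $\Psi(t)=\log(t+\delta)$ with $\delta\to0$. $\square$

**Remark 2** *For symmetric $A$ we have $v=w$, and (2.6) is the Rayleigh quotient of $B_\theta A$ in the energy inner product. The first inequality in (4.3) then holds for $T_\theta$ with constant $1$. For one-point subdomains and $Aw>0$, the Friedland–Karlin inequality [7], applied to $A^{-1}V$, gives the second inequality for $T_\theta$ with constant $1$. Example 1 below shows that neither constant can be lowered in general.*

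We now drop irreducibility. Let $\mathcal C\subset R^m$ be the set of all vectors $c(w)$ of (2.5), formed from any irreducible diagonal block $A_{KK}$, the subdomains $S_i\cap K$, and any $w\ne0$ with $A_{KK}w\ge0$. The function

$$\Lambda(\theta)=\inf_{c\in\mathcal C}c^T\theta$$

is concave.

**Theorem 4.2** *For every M-matrix $A$,*

$$\Lambda(\theta)\le\lambda(\theta)\le2\Lambda(\theta),\qquad\theta\in\Omega. \tag{4.8}$$

*Moreover, for every convex combination of Schwarz matrices $T_l$ of $A$,*

$$\lambda\Big(\sum_lb_lT_l\Big)\ge\frac12\sum_lb_l\lambda(T_l). \tag{4.9}$$

**Proof** By Lemma 3.1(c), it suffices to treat irreducible $A$. The upper bound in (4.8) follows from (4.3) and (2.6). For the lower bound, take a Perron vector $w\in\mathcal K$ of $T_\theta$. All its margins equal $\lambda(\theta)$, so $c(w)^T\theta=\lambda(\theta)$.

For (4.9), take a Perron vector $w\in\mathcal K$ of $T=\sum_lb_lT_l$, and let $g^l_j$ be the margins of $T_l$ at $w$. Then $\lambda(T)=\sum_lb_lg^l_j$ for every $j$. Average this identity with respect to $\pi(w)$ and apply (4.3) to each $T_l$. $\square$

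**Example 1 (sharpness).** Let $n=2q$ and $(Ax)_j=x_j-ax_{j+1}$, where $0<a<1$ and indices are taken modulo $n$. For $w=\mathbf 1$ we have $v=\mathbf 1$, and $\pi$ is uniform. Take the $2q$ arcs $S_i=\{i,\dots,i+q-1\}$. For $l=1,\dots,q$, let $\theta^l\in\Delta$ put weight $1/2$ on each of $S_l$ and $S_{l+q}$.

The matrix $T_{\theta^l}$ is the mean of $I$ and a block Jacobi matrix of spectral radius $a^q$. So $\lambda(\theta^l)=(1-a^q)/2$. Its margins are $(1-a^d)/2$ for $d=1,\dots,q$, each occurring twice. As $a\to1$, the ratios $g_j/\lambda(\theta^l)$ tend to $d/q$. Their arithmetic and geometric means tend to $(q+1)/(2q)$ and $(q!)^{1/q}/q$. Letting $q\to\infty$ shows that both constants in (4.3) are sharp.

The mean $\bar\theta$ of $\theta^1,\dots,\theta^q$ has equal entries, and $\mathbf 1$ is a positive eigenvector of $T_{\bar\theta}$. Therefore

$$\frac{\lambda(\bar\theta)}{\lambda(\theta^l)}=\frac1q\sum_{d=1}^q\frac{1-a^d}{1-a^q}\longrightarrow\frac{q+1}{2q}\qquad(a\to1).$$

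So (4.9) is sharp, and no choice of concave function satisfies (4.8) with a smaller universal constant.

**Remark 3** *Theorem 4.1 fails for general weak regular splittings. With $A$ as in Example 1, let $T$ be $I-A$ with its first row replaced by zero. Then $T\ge0$, and $(I-T)A^{-1}$ is nonnegative and nonsingular. But $T$ is nilpotent, so $1-\rho(T)=1$, while $\sum_j\pi_jg_j\le1/n+1-a$ at $w=\mathbf 1$.*

## 5. Computation of Nearly Optimal Weights

Let $\mathcal P$ be either $\Delta$ or $\Omega$, and put $\lambda^*=\max_{\theta\in\mathcal P}\lambda(\theta)$. By (4.8), every single $c\in\mathcal C$ bounds the gap for all weights:

$$\lambda(\eta)\le2c^T\eta,\qquad\eta\in\Omega. \tag{5.1}$$

For $\mathcal P=\Delta$, this gives the certificate $\lambda^*\le2\max_ic_i$.

From now on the data are rational, and running times are measured in bit operations. For $\theta\in\Omega$, we have $\mu<\lambda(\theta)$ exactly when $B_\theta A-\mu I=(1-\mu)I-T_\theta$ has a nonnegative inverse. So this inequality can be tested in polynomial time.

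**Lemma 5.1** *Given a positive $\theta\in\Omega$ and $\delta>0$, one can compute in polynomial time a vector $c\in\mathcal C$ with $0<c^T\theta\le(1+\delta)\lambda(\theta)$.*

**Proof** It suffices to treat each irreducible block and keep the vector with the smallest value of $c^T\theta$. So let $A$ be irreducible, and write $\lambda=\lambda(\theta)$. Put $w^0=A^{-1}\mathbf 1$. By (1.2),

$$0<\lambda_0:=\min_j\frac{(B_\theta\mathbf 1)_j}{w^0_j}\le\lambda\le1.$$

Let $\kappa$ be the ratio of the largest to the smallest entry of $A^{-1}$. By bisection, find $\mu$ with $0<\lambda-\mu\le\delta\lambda_0/\kappa^2$, and put

$$w=(B_\theta A-\mu I)^{-1}w^0.$$

By Lemma 3.1(a), $Aw=(AB_\theta-\mu I)^{-1}\mathbf 1\ge0$. Thus $w\in\mathcal K$.

Every $u\in\mathcal K$ satisfies $\max_ju_j\le\kappa\min_ju_j$. So a Perron vector $u\in\mathcal K$ of $T_\theta$ can be scaled to satisfy $\kappa^{-2}w^0\le u\le w^0$. Then $w\ge u/(\lambda-\mu)$, and the margins at $w$ satisfy

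$$g_j=\mu+\frac{w_j^0}{w_j}\le\mu+\kappa^2(\lambda-\mu)\le(1+\delta)\lambda.$$

Compute $v$ and $c=c(w)$ by solving linear systems. By (2.6) and (5.1), $\lambda/2\le c^T\theta\le(1+\delta)\lambda$. The numbers $\lambda_0$ and $\kappa$ have polynomial bit length, so the whole computation takes polynomial time. $\square$

We use these vectors in place of supergradients in the dual averaging method [15]. Let $1/\delta\ge2$ be an integer, and put

$$\beta=\delta^3/m^2,\qquad M=m^3/\delta^4,\qquad y^0=0.$$

For $t=0,\dots,M-1$, perform the following substeps.

**Substep 1 (weights):** Let $\xi^t$ be the Euclidean projection of $\beta y^t$ onto $\mathcal P$. Set $\theta^t=(1-\delta)\xi^t+(\delta/m)\mathbf 1\in\mathcal P$.

**Substep 2 (linear bound):** Obtain $c^t$ from Lemma 5.1 at $\theta^t$, and set $\ell_t=(c^t)^T\theta^t$.

**Substep 3 (update):** Round the entries of $c^t/\ell_t$ down to multiples of $\delta/m$, obtaining $r^t$. Set $y^{t+1}=y^t+r^t$.

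The output $\hat\theta$ is an iterate $\theta^t$ for which $\ell_t$ is largest.

**Theorem 5.1** *For every rational M-matrix, every covering by subdomains, and $\mathcal P\in\{\Delta,\Omega\}$, the output $\hat\theta\in\mathcal P$ is positive and satisfies*

$$\lambda(\hat\theta)\ge\frac{\lambda^*}{2+14\delta}.$$

*The running time is polynomial in the input length and in $1/\delta$.*

**Proof** Let $\theta^*$ be optimal and $\ell=\max_t\ell_t$. Since $r^t\ge0$ and $(r^t)^T\theta^t\le1$, we have

$$\|r^t\|_2\le\frac m\delta,\qquad (r^t)^T\xi^t\le\frac1{1-\delta}\le1+2\delta. \tag{5.2}$$

By (5.1) and $\theta^*\in[0,1]^m$,

$$(r^t)^T\theta^*\ge\frac{\lambda^*}{2\ell}-\delta. \tag{5.3}$$

Consider the function

$$\Phi(y)=\max_{\xi\in\mathcal P}\Big\{y^T\xi-\frac{\|\xi\|_2^2}{2\beta}\Big\}.$$

We have $\Phi(0)=0$. The gradient of $\Phi$ at $y$ is the projection of $\beta y$ onto $\mathcal P$, and so it is $\beta$-Lipschitz. By (5.2),

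$$\Phi(y^M)\le\sum_t\Big((r^t)^T\xi^t+\frac\beta2\|r^t\|_2^2\Big)\le M\Big(1+\frac{5\delta}2\Big).$$

On the other hand, by (5.3),

$$\Phi(y^M)\ge(y^M)^T\theta^*-\frac m{2\beta}\ge M\Big(\frac{\lambda^*}{2\ell}-\frac{3\delta}2\Big).$$

Thus $\lambda^*\le2(1+4\delta)\ell$. Lemma 5.1 gives $\ell\le(1+\delta)\lambda(\hat\theta)$, and $2(1+4\delta)(1+\delta)\le2+14\delta$.

The entries of $y^t$ are multiples of $\delta/m$ and are at most $Mm/\delta$, so they have polynomial bit length. Each projection is a convex quadratic program, which can be solved exactly in polynomial time [12]. $\square$

## 6. Hardness Below the Factor Two

Example 1 shows that subdomains with a common boundary can be twice as effective as subdomains with scattered boundaries. We use this effect to encode a labeling problem.

Let $0<\delta<1$, and let $Z$ be the M-matrix of order $2q$ given by

$$(Zx)_j=x_j-x_{j+1}\quad(j<2q),\qquad (Zx)_{2q}=x_{2q}-(1-\delta)x_1.$$

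Let $O_0$ be the set of odd indices. For $b=1,\dots,q$, let $O_b$ consist of all indices except $2b-1$.

**Lemma 6.1** *Give $O_0,\dots,O_q$ nonnegative weights $y_0,\dots,y_q$ with sum at most one. Let $T$ be the resulting additive Schwarz matrix of $Z$, and put $Y=\sum_{b\ge1}y_b$. If $Y=0$, then $\lambda(T)=0$. If $Y>0$, then*

$$\lambda(T)\le\frac\delta{2(1-\delta)}\Big(Y+\frac1Y\sum_{b\ge1}y_b^2\Big). \tag{6.1}$$

*If $y_0>0$ and $y_b=Y>0$ for one $b\ge1$, then*

$$\lambda(T)\ge\frac{\delta y_0Y}{y_0+Y}. \tag{6.2}$$

**Proof** For $b\ge1$, the local solves are given by

$$(Q_{O_0}x)_{2b-1}=(Q_{O_0}x)_{2b}=x_{2b},\qquad
(Q_{O_b}x)_j=\begin{cases}x_{2b-1},&j<2b,\\(1-\delta)x_{2b-1},&j\ge2b.\end{cases}$$

If $Y=0$, then $T\mathbf 1=\mathbf 1$. Otherwise, put $s_b=(y_1+\dots+y_b)/Y$ and $x_{2b-1}=x_{2b}=1-\delta s_b$. Then $Q_{O_0}x=x$. For $j\in\{2b-1,2b\}$,

$$(x-Tx)_j\le\delta\sum_{a\ge1}y_a(s_a-s_b)+\delta\sum_{a=1}^by_a
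=\delta\sum_{a\ge1}y_as_a=\frac\delta2\Big(Y+\frac1Y\sum_{a\ge1}y_a^2\Big).$$

Since $x\ge(1-\delta)\mathbf 1$, the Collatz–Wielandt bound gives (6.1).

For (6.2), list the indices $2b-1,2b$ first, then the other even indices, and then the other odd indices. The matrix $I-T$ becomes block triangular. Its first diagonal block is

$$\begin{bmatrix}y_0&-y_0\\-(1-\delta)Y&Y\end{bmatrix},$$

and the remaining blocks are scalars equal to $Y$ or $Y+y_0$. The first block has positive eigenvalues with sum $y_0+Y$ and product $\delta y_0Y$. So every eigenvalue of $I-T$, including $\lambda(T)$, is at least $\delta y_0Y/(y_0+Y)$. $\square$

An instance of *Label Cover* consists of a simple bipartite graph with vertex classes $\mathcal U$ and $\mathcal V$, and a map $p_{uv}:\Sigma\to\{1,\dots,q\}$ for each edge $uv$. There are no isolated vertices, and all vertices in $\mathcal U$ have the same degree. A labeling assigns $a(u)\in\Sigma$ and $b(v)\in\{1,\dots,q\}$. It satisfies the edge $uv$ if $p_{uv}(a(u))=b(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

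The following is a standard consequence of the PCP theorem [1, 2] and parallel repetition [16]; see [6] for the regular form.

**Lemma 6.2** *For every $\eta>0$ there are a finite set $\Sigma$ and an integer $q$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\eta$.*

Our reduction tests many labels for agreement at once, a device familiar from [6].

**Theorem 6.1** *Fix $1\le C<2$ and $\mathcal P\in\{\Delta,\Omega\}$. Given a rational M-matrix and a covering by subdomains, it is NP-hard to approximate $\lambda^*$ within the factor $C$. It is also NP-hard to find $\theta\in\mathcal P$ with $\lambda(\theta)\ge\lambda^*/C$. Both statements hold even for matrices with at most two nonzero entries in each row and column.*

**Proof** Fix an integer $k\ge2$, put $\delta=1/k$, and fix an integer $D>2k^2(k+1)^k$. Take an instance from Lemma 6.2 with $\eta=1/D$. Replace each vertex of $\mathcal U$ by $D$ copies with the same edges and maps. This preserves the value, because for a fixed labeling of $\mathcal V$ all copies of a vertex have the same best labels. Now every vertex of $\mathcal V$ has degree at least $D$, and $N:=|\mathcal U|\ge D\ge k^3$.

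The matrix $A$ is block diagonal. It has one block $Z$ for every tuple $(v;u_1,\dots,u_k)$, where $u_1,\dots,u_k$ are distinct neighbors of $v\in\mathcal V$. The subdomains are as follows.

- The subdomain $S_0$ meets every block $Z$ in $O_0$.
- For $u\in\mathcal U$ and $a\in\Sigma$, the subdomain $S_{u,a}$ meets the block $(v;u_1,\dots,u_k)$ in $O_{p_{uv}(a)}$ if $u\in\{u_1,\dots,u_k\}$. Otherwise it misses that block.

Finally, add a block $[1]$ whose index belongs to every subdomain. Its gap is the sum of all weights, and it makes $\Omega=\Delta$. The subdomains cover all indices, and the construction takes polynomial time for fixed $k$. By Lemma 3.1(c), $\lambda(\theta)$ is the smallest gap of a block.

*Case I: the value is $1$.* Take a labeling that satisfies all edges. Put $\theta_0=\delta$ and $\theta_{u,a(u)}=(1-\delta)/N$, and let the other weights be zero. In the block $(v;u_1,\dots,u_k)$, all $k$ chosen subdomains have the same trace $O_{b(v)}$. Their total weight is $Y=k(1-\delta)/N\le\delta^2$. By (6.2),

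$$\lambda^*\ge\frac{\delta Y}{1+\delta}=\frac{1-\delta}{(1+\delta)N}. \tag{6.3}$$

*Case II: the value is at most $1/D$.* Let $\theta\in\Delta$ be arbitrary, and put $t_u=\sum_a\theta_{u,a}$. Call $u$ *light* if $t_u\le L:=(1+\delta)/N$. Since $\sum_ut_u\le1$, at least a fraction $\delta/(1+\delta)=1/(k+1)$ of the vertices of $\mathcal U$ are light. Let $\mu_u$ be the probability vector $(\theta_{u,a}/t_u)_{a\in\Sigma}$, chosen arbitrarily if $t_u=0$. Let $\mu_{uv}\in R^q$ be its image under $p_{uv}$.

Choose $v\in\mathcal V$ with probability proportional to its degree. Then choose neighbors $u_1,\dots,u_k$ of $v$ independently and uniformly. Each edge $u_iv$ is uniformly distributed, and so is each $u_i$. We make three observations.

1. By Jensen's inequality, all the $u_i$ are light with probability at least $(k+1)^{-k}$.
2. Two of the $u_i$ coincide with probability at most $k^2/D$.
3. The sum $H=\sum_{i\ne j}\mu_{u_iv}^T\mu_{u_jv}$ is at least $1$ with probability at most $k^2/D$.

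To see the third, label each $u$ at random according to $\mu_u$. Independently, label each $v$ according to the mean of $\mu_{u'v}$ over its neighbors $u'$. The expected fraction of satisfied edges is $\mathbb E\,\mu_{u_1v}^T\mu_{u_2v}$, which is therefore at most $1/D$. Markov's inequality gives the claim.

By the choice of $D$, some tuple has distinct light vertices and $H<1$. In its block,

$$(y_1,\dots,y_q)^T=\sum_it_{u_i}\mu_{u_iv},\qquad Y=\sum_it_{u_i}\le kL.$$

Moreover,

$$\sum_{b\ge1}y_b^2\le\sum_it_{u_i}^2+\big(\max_it_{u_i}\big)^2H\le2LY.$$

Lemma 6.1 bounds the gap of this block by $\delta(k+2)L/(2(1-\delta))$. Since $\theta$ was arbitrary,

$$\lambda^*\le\frac{(1+2\delta)(1+\delta)}{2(1-\delta)N}. \tag{6.4}$$

The ratio of the bound (6.3) to the bound (6.4) tends to $2$ as $k\to\infty$. Choose $k$ so that it exceeds $C$. Then any number in $[\lambda^*/C,\lambda^*]$ distinguishes the two cases. So does any $\theta$ with $\lambda(\theta)\ge\lambda^*/C$, because $\lambda(\theta)$ can be compared with the bound (6.4) by the test preceding Lemma 5.1. $\square$

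## 7. Conclusion

The weighted max-norm estimate bounds the gap of a Schwarz iteration from below by its smallest margin. For irreducible M-matrices, Theorem 4.1 bounds it from above by twice an average margin, and the same averaging distribution serves for all decompositions, admissible weights and orderings. As a result, the concavity of the symmetric theory survives without symmetry up to exactly a factor of two. Unless P = NP, two is also the exact threshold for approximating the largest gap over $\Delta$ or $\Omega$ in polynomial time.

These results concern one-level methods with exact local solves. They do not cover coarse corrections, restricted variants, or weights outside $\Omega$. The algorithm of Section 5 serves to establish the threshold, and we do not claim that it is economical for solving a single LCP.
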